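# Tight Conditional Lower Bounds for Counting in Combinatorial $n$-Fold ILPs and Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jain, Seetharaman and Zehavi [IPEC 2025] use the Steinitz lemma to optimize combinatorial $n$-fold ILPs. For a fixed number $r$ of global constraints, their running time is polynomial in the number of variables, linear in the sum $q$ of the local right-hand sides, and proportional to $\Delta^r$, where $\Delta$ bounds the entries. We determine how much of this survives when the solutions must be counted.

Assume CNF-SETH, for formulas with polynomially many clauses of unbounded width. We show that for every fixed $r$, the optimal exponents of $q$ and of $\Delta$ for counting are both exactly $r$. The bound for $q$ already holds for contingency tables with $r+1$ rows. For 0/1 programs with unit local right-hand sides, we exclude time $n^{(1-\varepsilon)r}$ as $r$ grows. Without assuming CNF-SETH, we prove that counting contingency tables with unary margins is #W[1]-hard when parameterized by the number of rows. We give applications to Kostka numbers and to $\delta$-Multi Strings.

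**Keywords:** $n$-fold integer linear program, contingency tables, parameterized counting

## 1 Introduction

The Steinitz lemma orders a family of short vectors so that its partial sums stay near a line. Eisenbrand and Weismantel [8] turned this into an algorithm for integer linear programs (ILPs): a dynamic program may discard every state outside a thin tube and still find an optimal solution.

A dynamic program that finds solutions can often count them at little extra cost. For the tube this is unclear, because different solutions are represented by different numbers of paths. One might hope to repair this with a canonical ordering or with correcting weights. In this paper we show, under complexity assumptions, that for combinatorial $n$-fold ILPs no repair is possible. Counting requires essentially as much time as filling the unpruned table.

**Block-structured ILP.** Combinatorial $n$-fold ILPs were introduced by Knop, Koutecký and Mnich [13] and have applications in voting, stringology and scheduling. We use the form studied by Gupta et al. [10], whose solutions are the vectors $x=(x^{(1)},\dots,x^{(n)})$ with

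$$
\sum_{j=1}^n T^{(j)}x^{(j)}=b^{(0)},\qquad \mathbf 1^{\intercal}x^{(j)}=b^{(j)},\qquad x^{(j)}\in\mathbb Z_{\ge0}^t\quad (j\in[n]). \tag{P}
$$

Here $T^{(j)}\in\mathbb Z^{r\times t}$ and $b^{(1)},\dots,b^{(n)}\ge0$. Let $\Delta\ge1$ bound the absolute values of the matrix entries, let $q=\sum_{j\in[n]}b^{(j)}\ge1$, and let $|I|$ be the binary length of the input.

Gupta et al. optimize a linear function over (P) in time
$$
O\big(nt\,(n\Delta(n+1+4r))^r\,q\big), \tag{1}
$$
and suggest further study of the parameter $q$. Rohwedder [21] obtained a similar bound independently. Jansen et al. [11] achieve time $(nr\Delta)^{O(r)}\log q$, and Cslovjecsek et al. [5] achieve $(r\Delta)^{O(r^2)}(nt)^{1+o(1)}$. For optimization, therefore, neither the exponent of $q$ nor that of $n$ has to grow with $r$.

### 1.1 Background and our contribution

**Our setting.** We study the problem of computing the exact number of solutions of (P). All our lower bounds concern counting, and we claim none for optimization.

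We call (P) a *table program* if $t=r+1$ and every top block is $(\mathbf 0\;\, I_r)$. Its solutions are the *contingency tables*, that is, the non-negative integer matrices, with $r+1$ rows, $n$ columns, and prescribed row and column sums. Here $\Delta=1$, and $q$ is the sum of all entries of the table.

Our fine-grained bounds use the following assumption. All algorithms are deterministic.

> **CNF-SETH.** For every $\varepsilon>0$ there is a constant $c$ such that satisfiability of CNF formulas with $\nu$ variables and at most $\nu^c$ clauses, of arbitrary width, cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

For fixed $r$, the solutions of (P) can be counted in time $(q\Delta)^r|I|^{O(1)}$ (Proposition 6). Our main result is that neither exponent can be lowered.

**Theorem 1.** *Assume CNF-SETH, and fix $r\ge1$ and $\varepsilon\in(0,1)$. No algorithm counts the solutions of*

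*(a) table programs with $r$ global constraints in time $q^{r-\varepsilon}|I|^{O(1)}$, or*

*(b) programs (P) with $r$ global constraints, $t=r+1$ and $b^{(1)}=\dots=b^{(n)}=1$ in time $\Delta^{r-\varepsilon}|I|^{O(1)}$.*

*The exponent of $|I|$ may depend arbitrarily on $r$ and $\varepsilon$.*

Thus a counting version of (1) must replace the factor $q$ by essentially $q^r$, whatever power of $n$ it uses, and it cannot improve on the factor $\Delta^r$. The next result does not rely on CNF-SETH.

**Theorem 2.** *Counting contingency tables with unary margins, parameterized by the number of rows, is #W[1]-hard under parameterized Turing reductions.*

Finally, counting needs a factor $n^{\Omega(r)}$ as in (1), even when all entries and local right-hand sides are small. In the following setting, time $(n+1)^r|I|^{O(1)}$ suffices.

**Theorem 3.** *Assume CNF-SETH. Consider programs (P) with 0/1 entries, pairwise distinct columns within each block, and $b^{(1)}=\dots=b^{(n)}=1$. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that no algorithm counts their solutions in time $2^{2^{\gamma r}}\,n^{(1-\varepsilon)r}\,|I|^{O(1)}$.*

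We next compare these statements with known results on tables. Dyer, Kannan and Mount [7] proved #P-hardness for two rows and binary margins. Liu and Meng [15] recently proved it for unary margins, with an unbounded number of rows. Neither statement determines the exponent of $q$ for a fixed number of rows, or excludes a fixed-parameter algorithm for unary margins. We know of no earlier result that does. Exactness matters, since for a fixed number of rows there is a fully polynomial randomized approximation scheme [4].

**Recent related works.** Chen, Mao and Zhang [3] optimize bounded ILPs with a fixed number $r$ of equations, with dependence $\Delta^{2r+\varepsilon}$ on the entries. Dadush et al. [6] count solutions of standard-form ILPs in time polylogarithmic in the right-hand side. Their exponent is the total number of equations, which is $r+n$ for (P).

The closest fine-grained results are those for Subset Sum [1] and Bin Packing [2]. They apply to decision problems, but assume that satisfiability of *bounded-width* formulas needs exponential time (ETH, or its strong form). Subexponential algorithms for such formulas were announced in 2026; see [18]. To our knowledge they do not refute CNF-SETH, and satisfiability with unbounded width continues to serve as a barrier [14]. We therefore use neither bounded width nor sparsification.

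### Preliminaries

A CNF formula with $\nu$ variables is *narrow* if its clauses are distinct and have at most $\kappa=\lceil\sqrt\nu\rceil$ literals each. It then has $2^{O(\sqrt\nu\log\nu)}$ clauses. Our proofs use CNF-SETH only through the following consequence of Schuler's width reduction.

**Proposition 4** ([22])**.** *Under CNF-SETH, there is no $\varepsilon>0$ for which satisfiability of narrow formulas can be decided in time $O(2^{(1-\varepsilon)\nu})$.*

*Proof.* Take a formula with $\mu=\nu^{O(1)}$ clauses, none containing a variable twice. While some clause has more than $\kappa$ literals, choose $\kappa$ of them and branch. In one branch, replace the clause by their disjunction. In the other, set them all to false. A path in the recursion makes at most $\mu$ steps of the first kind and at most $\sqrt\nu$ of the second. Hence there are at most $(\mu+1)^{\sqrt\nu}=2^{o(\nu)}$ leaves, each a narrow formula over the $\nu$ variables. The input is satisfiable if and only if some leaf is. ∎

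Let $h_b$ be the sum of all monomials of degree $b$ in $z_0,\dots,z_r$. The coefficient of $z^a$ in $h_{b_1}\cdots h_{b_n}$ is the number of tables with row sums $a$ and column sums $b_1,\dots,b_n$. Let
$$V=\prod_{0\le i<i'\le r}(z_i-z_{i'}),$$
and let $V_i$ be the same product with the variable $z_i$ omitted. Expanding the bialternant formula for $h_b$ along a row gives the following identity.

**Proposition 5** ([16, Section I.3])**.** *For every $b\ge0$, we have $V h_b=\sum_{i=0}^r(-1)^i z_i^{\,b+r}V_i$.*

The matching upper bounds are routine, and we include them for completeness.

**Proposition 6.** *For fixed $r$, the solutions of (P) can be counted in time $(q\Delta)^r|I|^{O(1)}$. For 0/1 entries and $b^{(1)}=\dots=b^{(n)}=1$, they can be counted in time $(n+1)^r|I|^{O(1)}$, uniformly in $r$.*

*Proof.* Add $\Delta$ to every entry of the top blocks and $q\Delta$ to every entry of $b^{(0)}$. This preserves the solutions and makes the matrix non-negative. For block $j$, let $y_1,\dots,y_t$ be the monomials whose exponent vectors are its columns. Let $U$ be the $t\times t$ matrix with $U_{a,a'}=y_{a'}$ for $a\le a'$, and zeros elsewhere. The sum of the first row of $U^{b^{(j)}}$ is the generating polynomial of the block. The answer is one coefficient of the product of these $n$ polynomials.

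Repeated squaring uses $|I|^{O(1)}$ operations on polynomials with $O((q\Delta)^r)$ coefficients of $|I|^{O(1)}$ bits each. Fast multiplication gives the first bound. For the second, omit the shift and multiply in the blocks one at a time. ∎

**Notation.** Logarithms have base 2. We write $[z^a]F$ for a coefficient of $F$, and $\omega(\alpha)=\exp(2\pi\mathrm i\alpha)$. We assume throughout that $\nu$ is sufficiently large, and that formulas have at least one clause and no empty clause.

## 2 Technical Overview

The proofs of Theorems 1 and 2 pass through the following problem.

> **#Allocation**
>
> **Input:** Items $s_1,\dots,s_n\in\mathbb Z_{\ge0}^d$, each with first coordinate $1$, and targets $L_0,\dots,L_r\in\mathbb Z_{\ge0}^d$ with $\sum_iL_i=\sum_js_j$.
>
> **Question:** How many maps $\rho:[n]\to\{0,\dots,r\}$ satisfy $\sum_{j:\rho(j)=i}s_j=L_i$ for every bin $i$?

The first coordinate prescribes the number of items in each bin. The *volume* of an instance is $Q=\prod_{h\in[d]}\big(1+\sum_js_j[h]\big)$.

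We need instances of volume about $2^{\nu/r}$. A formula can have far more than $\nu$ clauses, so we cannot spend even one bit of the targets on each clause. Instead, we encode assignments as the *frequencies* in a Fourier expansion of the count. Each item contributes one factor to the weight of a frequency. We arrange that all satisfying frequencies have almost the same weight, and that all others have negligible weight. A clause then costs additional items, but almost no volume.

**Lemma 7 (From formulas to allocations).** *Fix $r\ge1$. Satisfiability of narrow formulas can be decided in time $2^{o(\nu)}$ with an oracle for #Allocation. Every query has $r+1$ bins, $2^{o(\nu)}$ items, and volume at most $2^{(1+o(1))\nu/r}$.*

An item goes into a single bin, whereas a column of a table is spread over the rows. Proposition 5 connects the two: after multiplication by $V$, a column puts all of its mass into one row, up to a factor of low degree.

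**Lemma 8 (From allocations to tables).** *Consider an instance of #Allocation with $r+1\ge2$ bins, $n\ge1$ items, volume $Q$ and answer $A$. In polynomial time one can compute*

*(i) a program (P) with $t=r+1$, all $b^{(j)}=1$ and $\Delta\le Q$ that has exactly $A$ solutions;*

*(ii) positive integers $b_1,\dots,b_n$ with sum at most $(nr+1)Q$, a vector $a$, and a sign, such that*
$$A=\pm[z^a]\;V^n\,h_{b_1}\cdots h_{b_n}. \tag{2}$$

For fixed $r$, the polynomial $V^n$ has polynomially many terms, so (2) expresses $A$ through polynomially many table counts. This gives Theorem 1. For Theorem 2, a number $n^{\Theta(r)}$ of terms is too large. There we work modulo a prime $p$ and make $n=p+1$, which leaves a number of terms depending only on $r$. Theorem 3 uses the same encoding of assignments, with evaluation over a prime field in place of the Fourier expansion.

## 3 Proof of Theorem 1

We prove Lemma 7 in Section 3.1 and Lemma 8 in Section 3.2, and combine them in Section 3.3.

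### 3.1 From formulas to allocations: Proof of Lemma 7

Encoding assignments by residues goes back to Stockmeyer and Meyer [23]. Plaisted [20] combined such an encoding with polynomials that vanish at roots of unity. Exact vanishing would require constants whose common order is too large for our volume, so we use rounded constants and control the error.

**Construction 1.** Let $1\le k=O(\log\nu)$, and put $\beta=\lceil2\log\nu\rceil$ and $d=\lceil\nu/(k\beta)\rceil$. Note that $(\beta+1)d=(1+o(1))\nu/k$.

1. Split the variables into groups of size at most $\beta$, indexed by $(i,h)\in[k]\times[d]$.
2. Give each group a prime $p_{i,h}\in[2^\beta,2^{\beta+1}]$, so that groups with the same $i$ have different primes. By the prime number theorem, this interval contains more than $kd$ primes.
3. A vector $u\in\mathbb Z^k$ *encodes* the assignment in which group $(i,h)$ takes the low-order bits of $u_i\bmod p_{i,h}$.

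By the Chinese remainder theorem, every assignment is encoded by some vector.

Apply the construction with $k=r$ and with $p_{i,h}=p_h$ independent of $i$. The assignment depends only on $u\in\mathbb Z_N^r$, where
$$N=p_1\cdots p_d\le2^{(1+o(1))\nu/r}.$$
For a clause $C$, let $m_C$ be the product of the distinct primes of the groups that $C$ meets. There is a set $X_C\subseteq\mathbb Z_{m_C}^r$ such that $u$ falsifies $C$ if and only if $u\bmod m_C\in X_C$. Put $M=\max_Cm_C\le2^{\kappa(\beta+1)}=2^{o(\nu)}$.

**The items.** Create $\nu$ items for every pair $(C,x)$ with $x\in\mathbb Z_{m_C}^r$. Their total number is $n=2^{o(\nu)}$. Put
$$H=20rnM^2,\qquad R=H^2.$$
Consider an item $j$ belonging to $(C,x)$, and write $m=m_C$. Define

- $c_{j,0}=0$ if $x\in X_C$, and $c_{j,0}=H$ otherwise;
- $c_{j,i}=\lfloor R\bar x_i/m\rfloor$ for $i\in[r]$, where $\bar x_i\in\{0,\dots,m-1\}$ is the residue of $-x_i$.

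All these numbers lie in $[0,R)$. The item is the vector $s_j=(1,\,N/m,\,c_{j,0},\dots,c_{j,r})$, and its factor is
$$f_j(u)=r\,\omega\Big(\frac{c_{j,0}}R\Big)-\sum_{i=1}^r\omega\Big(\frac{c_{j,i}}R+\frac{u_i}m\Big).$$
We will decide satisfiability from the number
$$Z=\sum_{u\in\mathbb Z_N^r}\ \prod_{j=1}^nf_j(u).$$

**The weight of a frequency.** Put
$$\phi_m(y)=r-\sum_{i=1}^r\omega(y_i/m)\quad(y\in\mathbb Z_m^r),\qquad \eta=r\big(\omega(1/H)-1\big).$$
Since $|\eta|=2r\sin(\pi/H)$, we have $4r/H\le|\eta|\le2\pi r/H$. For $y\ne0$ we have
$$|\phi_m(y)|\ge\operatorname{Re}\phi_m(y)\ge1-\cos(2\pi/m)\ge8/M^2.$$
Hence the number
$$G=\prod_C\Big(\eta\prod_{y\in\mathbb Z_{m_C}^r\setminus\{0\}}\phi_{m_C}(y)\Big)^{\nu}$$
is a product of $n$ factors, each of modulus between $1/H$ and $2r$.

**Claim 7.1.** *If the formula is satisfiable, then $|Z/G|\ge3/4$. Otherwise $|Z/G|\le1/8$.*

*Proof.* Fix $u$. For an item $j$ belonging to $(C,x)$, with $m=m_C$, put $g_j=\eta$ if $u\equiv x\pmod m$, and $g_j=\phi_m(u-x)$ otherwise. As $x$ ranges over $\mathbb Z_m^r$, so does $u-x$. Therefore $\prod_jg_j=G$, whatever $u$ is.

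Rounding moves each of the $r$ subtracted terms of $f_j$ by at most $2\pi/R$. Thus
$$f_j(u)=\phi_m(u-x)+\eta\cdot\mathbf 1[x\notin X_C]+\xi,\qquad|\xi|\le2\pi r/H^2.$$
There are three cases.

1. If $u\not\equiv x$, then $|f_j(u)/g_j-1|\le\frac{4\pi r}{H}\cdot\frac{M^2}{8}=\frac{\pi}{40n}<\frac1{10n}$.
2. If $u\equiv x$ and $x\notin X_C$, then $|f_j(u)/g_j-1|=|\xi/\eta|\le\frac{\pi}{2H}<\frac1{10n}$.
3. If $u\equiv x$ and $x\in X_C$, then $|f_j(u)/g_j|=|\xi/\eta|<\frac1{10}$.

If $u$ encodes a satisfying assignment, the third case never occurs, and
$$\Big|\frac1G\prod_jf_j(u)-1\Big|\le\Big(1+\frac1{10n}\Big)^n-1<\frac18.$$
Otherwise the third case occurs for at least $\nu$ items, and $|\prod_jf_j(u)/G|\le2\cdot10^{-\nu}$.

Since $N^r\le4^\nu$, the non-satisfying vectors together contribute at most $1/8$ in modulus to $Z/G$. Each satisfying vector contributes a real part of at least $7/8$. The claim follows. ∎

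**Computing $Z$.** In expanding the product, choosing one of the $r+1$ terms from each $f_j$ amounts to choosing a map $\rho:[n]\to\{0,\dots,r\}$. Let $L_i(\rho)$ be the sum of the items in bin $i$, and let $n_0(\rho)$ be the number of items in bin $0$.

For $i\in[r]$, the sum over $u_i$ contributes $N$ if $N$ divides the second coordinate of $L_i(\rho)$, and $0$ otherwise. Call $\rho$ *admissible* if this divisibility holds for all $i\in[r]$. Then
$$Z=N^r\sum_{\rho\text{ admissible}}r^{\,n_0(\rho)}(-1)^{n-n_0(\rho)}\;\omega\Big(\frac1R\sum_jc_{j,\rho(j)}\Big). \tag{3}$$

Both admissibility and the summand are determined by the tuple $(L_0(\rho),\dots,L_r(\rho))$. For admissible $\rho$ and $i\in[r]$, the second coordinate of $L_i(\rho)$ lies in $\{0,N,\dots,nN\}$. So $L_i(\rho)$ has at most $(n+1)^2(nR+1)^{r+1}$ possible values, and $L_0(\rho)$ is determined by the other loads. As $r$ is fixed, there are $2^{o(\nu)}$ candidate tuples. We query the oracle for each non-negative one. Every query has volume at most
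$$(n+1)(nN+1)(nR+1)^{r+1}\le2^{(1+o(1))\nu/r}.$$

By (3), the answers express $Z/N^r$ as an explicit integer combination of $R$-th roots of unity, with coefficients of absolute value at most $(2r)^n$. Since $|G|\ge H^{-n}$, numerical evaluation with $O(n\log H+\nu)=2^{o(\nu)}$ bits distinguishes the two cases of Claim 7.1. This proves Lemma 7. ∎

### 3.2 From allocations to tables: Proof of Lemma 8

Read vectors as mixed-radix integers, with radix $1+\sum_js_j[h]$ in coordinate $h$, and write $\hat v$ for the integer obtained from $v$. This map is linear. It is injective on the box between $0$ and $\sum_js_j$, which contains all targets and all sums of items. Hence $\rho$ is a solution if and only if
$$\sum_{j:\rho(j)=i}\hat s_j=\hat L_i\qquad\text{for all }i.$$
Moreover, $\hat s_j\ge1$ and $\sum_j\hat s_j=Q-1$.

The equation for bin $0$ follows from the others. So the blocks $T^{(j)}=\hat s_j\cdot(\mathbf 0\;\,I_r)$ and the right-hand side $b^{(0)}=(\hat L_1,\dots,\hat L_r)$ prove (i).

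For (ii), put $B=nr+1$ and $b_j=B\hat s_j-r\ge1$. Applying Proposition 5 to every factor gives
$$V^n\prod_jh_{b_j}=\sum_{\rho}\Big(\prod_{i=0}^r z_i^{\,B\sum_{j:\rho(j)=i}\hat s_j}\Big)W_\rho,\qquad W_\rho=\prod_j(-1)^{\rho(j)}V_{\rho(j)}. \tag{4}$$
Every $W_\rho$ has degree less than $B$ in each variable.

Let $n_i$ be the first coordinate of $L_i$. Every solution puts exactly $n_i$ items into bin $i$. All solutions therefore have the same polynomial $W_\rho$, namely
$$W=\prod_i\big((-1)^iV_i\big)^{n_i}.$$
Let $z^g$ be the lexicographically leading monomial of $W$. It is computed from the leading monomials of the $V_i$ without expanding $W$, and its coefficient is $(-1)^{\sum_i i\,n_i}$.

Put $a_i=B\hat L_i+g_i$. Division of the exponents by $B$ with remainder shows that $\rho$ can contribute to $z^a$ in (4) only if $\rho$ is a solution. Each solution contributes $[z^g]W$. This proves (2). ∎

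### 3.3 The reduction

Fix $r$, and suppose that the solutions of table programs can be counted in time $q^\alpha|I|^{O(1)}$, where $\alpha\ge0$. Given a narrow formula, run the algorithm of Lemma 7 and answer each query as follows.

1. Compute $b_1,\dots,b_n$, $a$ and the sign from Lemma 8(ii).
2. Expand $V^n$. It has at most $(nr+1)^{r+1}$ monomials, and the expansion takes time polynomial in $n$.
3. For each monomial $z^v$ of $V^n$, count the tables with row sums $a-v$ and column sums $b_1,\dots,b_n$. The count is zero if the margins are negative or have different totals.
4. Combine these counts according to (2).

There are $2^{o(\nu)}$ table counts in total. Each has $|I|=2^{o(\nu)}$ and $q\le2^{(1+o(1))\nu/r}$. Satisfiability is therefore decided in time
$$2^{(\alpha/r+o(1))\nu}. \tag{5}$$
For $\alpha=r-\varepsilon$ this contradicts Proposition 4, which proves part (a). Answering the queries by Lemma 8(i) proves part (b) in the same way. ∎

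The bound (5) remains useful under weaker assumptions. If narrow formulas cannot be decided in time $O(2^{c\nu})$ for some $c>0$, then both exponents are at least $cr$.

## 4 Dealing with a growing number of constraints

In this section $r$ is part of the input.

### 4.1 Unary margins: Proof of Theorem 2

We reduce from counting $k$-cliques, which is #W[1]-complete [9]. Let the graph have vertex set $[\nu]$ and at least one edge, and let $k\ge2$. We first build an instance of #Allocation of constant dimension. This step follows the strategy of Jansen et al. [12] for Unary Bin Packing, with the layout of Marx's Grid Tiling [17]. We give the details because we need the exact number of solutions.

**A circulation problem.** Take nodes $u_{ij},v_{ij}$ for $i,j\in\mathbb Z_k$. There are three kinds of arcs, and each arc $e$ has a set $S_e\subseteq\mathbb Z_{\ge0}^2$ of permitted values.

- A *horizontal* arc $v_{ij}\to u_{i,j+1}$ permits $(a,0)$ for $a\in[\nu]$.
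- A *vertical* arc $v_{ij}\to u_{i+1,j}$ permits $(0,a')$ for $a'\in[\nu]$.
- A *middle* arc $u_{ij}\to v_{ij}$ permits the pairs $(a,a)$ with $a\in[\nu]$ if $i=j$, and the ordered pairs of adjacent vertices if $i\ne j$.

Every node is incident with exactly one arc of each kind. A *circulation* picks a permitted value on each arc so that inflow equals outflow at every node.

Conservation holds exactly when the horizontal arcs of row $i$ carry a common value $(a_i,0)$, the vertical arcs of column $j$ carry a common value $(0,a'_j)$, and the middle arcs carry $(a_i,a'_j)$. The diagonal arcs force $a_i=a'_i$, and the other middle arcs force adjacency. So the number $A$ of circulations is $k!$ times the number of $k$-cliques, and $A\le\nu^k$.

**The allocation.** Name the nodes $0,\dots,r$, where $r=2k^2-1$, and use them as bins. For an arc $e$ with ends $x,x'$, let $\tau_e\in\mathbb Z_{\ge0}^8$ consist of

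- the five coefficients of $(X+x)^2(X+x')^2$, starting with the leading coefficient $1$, and
- a unit vector in $\mathbb Z^3$ indicating the kind of $e$.

Create an item $(\tau_e,s)$ for every arc $e$ and every $s\in S_e$. The target of bin $x$ is
$$L_x=\Big(\sum_{e\text{ into }x}\tau_e+\sum_{e\text{ out of }x}(|S_e|-1)\tau_e,\ \ \sum_{e\text{ out of }x}\ \sum_{s\in S_e}s\Big).$$

Consider a solution. The quartics of the items in bin $x$ sum to a polynomial that vanishes at $-x$. Each quartic is non-negative at $-x$, and is zero there only if its arc is incident with $x$. So every item goes to an end of its arc.

The kind coordinates now force exactly one item of each arc to its head, and the others to its tail. The last two coordinates say that the items placed at the heads form a circulation. Conversely, each circulation gives a solution in this way. The instance thus has exactly $A$ solutions.

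**Reducing the number of queries.** Let $n'$ be the number of items. By Bertrand's postulate, there are $k$ distinct primes $p$ with
$$\max(n',\nu)<p\le2^k\max(n',\nu).$$
Their product exceeds $A$, so it suffices to find $A$ modulo each of them.

Fix such a prime $p$. Append a zero coordinate to all vectors. Add $p+1-n'$ dummy items $(1,0,\dots,0,1)$, and add their sum to $L_0$. The new coordinate forces all dummies into bin $0$, so the answer is still $A$. There are now $n=p+1$ items of dimension $11$, and the volume is $2^{O(k)}\nu^{O(1)}$.

Apply Lemma 8(ii). By the Frobenius identity,
$$V^{p+1}\equiv V(z_0,\dots,z_r)\cdot V(z_0^p,\dots,z_r^p)\pmod p. \tag{6}$$
The right-hand side has at most $((r+1)!)^2$ monomials. By (2), we obtain $A\bmod p$ from at most that many table counts. Each table has $2k^2$ rows and total $2^{O(k)}\nu^{O(1)}$, so its margins can be written in unary. This is a parameterized Turing reduction. ∎

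### 4.2 Unit right-hand sides: Proof of Theorem 3

We first express satisfiability through coefficients of products of affine forms. The coefficient is extracted by the power-sum argument from the Chevalley–Warning theorem.

**Lemma 9 (From formulas to affine forms).** *Let $1\le k=O(\log\nu)$ and $\ell=\nu/k$. From a narrow formula one can compute, in time $2^{O(\ell)}$, a set of primes $p$ with $2^\ell\le p\le2^{(1+o(1))\ell}$, and for each $p$ a list of at most $2^{(1+o(1))\ell}$ integer forms*
$$c_0+c_1z_1+\dots+c_kz_k,\qquad0\le c_0<p,\qquad0\le c_1,\dots,c_k\le2^{o(\ell)}.$$
*Let $P_p$ be the product of the list for $p$. The formula is satisfiable if and only if $[(z_1\cdots z_k)^{p-1}]P_p\not\equiv0\pmod p$ for some $p$ in the set. The constant in $O(\ell)$ is absolute.*

*Proof.* Use Construction 1 with all $kd$ primes distinct. Put $N=2^{(\beta+1)d+1}$, so that $2^\ell\le N\le2^{(1+o(1))\ell}$. For each $i$, the product $\prod_hp_{i,h}$ is odd and at most $N/2$. Hence every assignment is encoded by a vector of *even* integers in $\Omega=\{0,\dots,N-1\}^k$.

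For a clause $C$, let $m_{C,i}$ be the product of the primes of the groups $(i,h)$ that $C$ meets. Put $m_C=\prod_im_{C,i}$ and $M=\max_Cm_C=2^{o(\ell)}$, and define
$$\Lambda_C(z)=\sum_{i=1}^k\frac{m_C}{m_{C,i}}\,z_i.$$
Modulo $m_{C,i}$, the coefficient of $z_i$ is invertible and all other coefficients vanish. Thus $\Lambda_C(u)$ determines each residue $u_i\bmod m_{C,i}$, and with them the truth value of $C$. Let $Y_C$ be the set of integers in $[0,kMN)$ that decode in this way to "false". Define
$$F(z)=\prod_C\prod_{v\in Y_C}(\Lambda_C(z)-v)^2\cdot\prod_{i=1}^k\ \prod_{\substack{0\le v<N\\ v\text{ odd}}}(z_i-v)^2.$$
There are $2^{o(\ell)}$ clauses, so $\deg F\le2^{(1+o(1))\ell}$. On $\Omega$, the polynomial $F$ is positive at the even vectors that encode satisfying assignments, and zero elsewhere. Therefore the integer
$$S=\sum_{u\in\Omega}F(u)\prod_{i=1}^k(-1)^{u_i}\binom{N-1}{u_i}$$
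is positive if the formula is satisfiable, and zero otherwise.

We have $S\le2^J$ for $J=kN+\deg F\cdot\lceil\log(kMN)\rceil$. Take the first $J+1$ primes above $\deg F+N$. They are at most $2^{(1+o(1))\ell}$, and if $S>0$, then one of them does not divide $S$.

For such a prime $p$, let
$$E(y)=\prod_{v=N}^{p-1}(y-v),\qquad P_p=F(z)\prod_{i=1}^kE(z_i),$$
with the constant terms of the linear factors reduced modulo $p$. Over $\mathbb F_p$, the polynomial $E$ vanishes on $N,\dots,p-1$. For $0\le y<N$, Wilson's theorem gives
$$E(y)\cdot(-1)^{N-1-y}\,y!\,(N-1-y)!\equiv-1.$$
As $N$ is even, this means $(N-1)!\,E(y)\equiv(-1)^y\binom{N-1}y$. Consequently
$$S\equiv((N-1)!)^k\sum_{u\in\mathbb F_p^k}P_p(u)\pmod p.$$

Each variable has degree less than $2(p-1)$ in $P_p$. For $0\le a<2(p-1)$, the sum $\sum_{y\in\mathbb F_p}y^a$ equals $-1$ if $a=p-1$, and $0$ otherwise. The sum over $\mathbb F_p^k$ is therefore $(-1)^k[(z_1\cdots z_k)^{p-1}]P_p$. This coefficient vanishes modulo $p$ exactly when $p$ divides $S$. ∎

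*Proof of Theorem 3.* Put $K=8/\varepsilon$ and $\gamma=1/(2K+4)$, and suppose that the excluded algorithm exists. Apply Lemma 9 with $k=\lceil K\log\nu\rceil$, and put $s=\lceil\log\nu\rceil$.

Introduce variables $w_1,\dots,w_s$. At the point $w_h=2^{2^{h-1}}$, their multilinear monomials take the values $2^0,2^1,\dots,2^{2^s-1}$. All coefficients of the forms are below $2^\nu\le2^{2^s}$. Writing them in binary turns each form into a sum of distinct multilinear monomials in $(z,w)$, evaluated at this point $w$.

Fix $p$, and let $n$ be the number of its forms. Build one block per form, with $r=k+s+1$ rows and local right-hand side $1$. The block has one column for each exponent vector in $\{0,1\}^{k+s}$. The last entry of that column is $0$ if the monomial occurs in the form, and $1$ otherwise.

For $g\in\{0,\dots,n\}^s$, let $A_g$ be the number of solutions with $b^{(0)}=(p-1,\dots,p-1,\,g,\,0)$. A solution picks one occurring monomial from each form, so
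$$[(z_1\cdots z_k)^{p-1}]P_p=\sum_gA_g\prod_{h=1}^s2^{2^{h-1}g_h}.$$

This takes $(n+1)^s$ queries per prime, each of size $2^{O(\ell)}$. Also $r\le(K+2)\log\nu$, so $2^{\gamma r}\le\sqrt\nu$. The logarithm of the total running time is at most
$$\sqrt\nu+O(\ell)+(1+o(1))\,\ell\,\big(s+(1-\varepsilon)(k+s+1)\big)\le\Big(1-\varepsilon+\frac2K+o(1)\Big)\nu.$$
Since $2/K=\varepsilon/4$, this contradicts Proposition 4. ∎

## 5 Applications

We apply our reductions to Kostka numbers and to $\delta$-Multi Strings.

### 5.1 Kostka numbers with few rows

> **Kostka Number**
>
> **Input:** A partition $\lambda$ of $q$ with at most $r+1$ parts, and positive integers $b=(b_1,\dots,b_n)$ with sum $q$.
>
> **Question:** What is the number $K_{\lambda b}$ of semistandard Young tableaux of shape $\lambda$ and content $b$?

Narayanan [19] proved #P-completeness for binary input; see [15] for the unary case. We use the identity [16, Sections I.3 and I.6]
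$$V\,h_{b_1}\cdots h_{b_n}=\sum_{\lambda=(\lambda_0,\dots,\lambda_r)}K_{\lambda b}\,\det\big(z_i^{\lambda_j+r-j}\big)_{0\le i,j\le r},$$
where $\lambda$ ranges over the partitions of $q$ with at most $r+1$ parts.

Every coefficient of the left-hand side is thus zero or, up to a known sign, a Kostka number found by sorting the exponents. So we can evaluate (2) with Kostka queries by expanding only $V^{n-1}$. In (6), we expand only $V(z_0^p,\dots,z_r^p)$. Conversely, the identity writes $K_{\lambda b}$ as a signed sum of $(r+1)!$ table counts. Sections 3.3 and 4.1 and Proposition 6 now give the following.

**Corollary 10.** *For fixed $r\ge1$, Kostka Number can be solved in time $q^r|I|^{O(1)}$. Under CNF-SETH, it cannot be solved in time $q^{r-\varepsilon}|I|^{O(1)}$ for any $\varepsilon>0$. With unary input and parameter $r$, it is #W[1]-hard under parameterized Turing reductions.*

### 5.2 Stringology

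We consider the counting version of the problem $\delta$-Multi Strings of Knop et al. [13]. We need neither wildcards nor an objective.

> **#$\delta$-Multi Strings**
>
> **Input:** Strings $s_1,\dots,s_k\in\Sigma^L$, bounds $d_h\le D_h$ for $h\in[k]$, and a function $\delta:\Sigma\times\Sigma\to\{0,\dots,\Delta\}$, not necessarily a metric, extended to strings by summing over positions.
>
> **Question:** How many $y\in\Sigma^L$ satisfy $d_h\le\delta(y,s_h)\le D_h$ for all $h\in[k]$?

Gupta et al. [10] find such a string in time $(\Delta k)^{O(k)}|\Sigma|^{O(k^2)}L^{O(1)}$. For counting, an exponent of $|\Sigma|$ that is quadratic in $k$ cannot be avoided, even for $\Delta=1$.

**Theorem 11.** *Under CNF-SETH, #$\delta$-Multi Strings with $\Delta=1$ cannot be solved in time $f(k)\,|\Sigma|^{k^2/72}L^{O(1)}$ for any function $f$.*

*Proof.* Suppose that it can. Let $s$ be a large constant, and apply Lemma 9 with $2s$ variables, so that $\ell=\nu/(2s)$. Fix a prime $p$ and put $\sigma=\lceil p^{1/s}\rceil$. Write the constant term of each form in base $\sigma$. The form becomes
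$$\sum_{i=1}^{3s}c_iz_i,\qquad\text{evaluated at } z_{2s+h}=\sigma^{h-1}\quad(h\in[s]).$$
As $\sigma\ge2^{\ell/s}$, all the coefficients $c_i$ lie in $\{0,\dots,\sigma\}$.

Let $\Sigma=[3s]\times\{0,\dots,\sigma\}$. Put $\delta\big((i',a'),(i,a)\big)=1$ if $i'=i$ and $a'\ge a$, and $0$ otherwise. The strings have one position per form. For each $i\in[3s]$ we create two strings, so $k=6s$.

- The *filter* has the letter $(i,c_i)$ at the position of each form, and its required distance is $0$. At that position it leaves exactly $c_i$ permitted letters with first component $i$.
- The *counter* has the letter $(i,0)$ everywhere, and its required distance is exactly $g_i$. This distance is the number of letters of $y$ with first component $i$.

The number of solutions is the coefficient of $z^g$ in the product of the forms in $3s$ variables. Set $g_1=\dots=g_{2s}=p-1$ and try all $(L+1)^s$ values of the remaining entries. Substituting $z_{2s+h}=\sigma^{h-1}$ then gives the coefficient required by Lemma 9.

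We have
$$(L+1)^s\le2^{(1/2+o(1))\nu},\qquad|\Sigma|^{k^2/72}=|\Sigma|^{s^2/2}\le2^{(1/4+o(1))\nu}.$$
The factor $f(6s)$ is constant. All other factors, including the number of primes, amount to $2^{O(\nu/s)}$, with a hidden constant independent of $s$. For sufficiently large $s$, the total time is $O(2^{0.9\nu})$, contradicting Proposition 4. ∎
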